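# Anchored Moment Propagation: Tight Query Bounds for the Linearized Epistemic Variance of Flow Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Coherent Moment Propagation (CoMP) measures the epistemic uncertainty of a flow matching policy by the total variance of its linearized sampler. With $T$ Euler steps in dimension $D$, it makes order $DT$ network queries. We determine how far this count can be lowered under CoMP's own assumptions: state Jacobians bounded by a fixed $L$, and predictive variance at most $\sigma^2$. Only products with the state Jacobians are charged. For all sufficiently small $\varepsilon$, we: i) prove that additive error $\varepsilon\sigma^2$ takes $\Theta(\min\{\varepsilon^{-2},\sqrt T/\varepsilon,DT\})$ queries, where a new unbiased estimator attains the middle term; ii) find the optimal order when the Jacobians are also $\alpha$-Hölder in time, for every $\alpha\in(0,1]$ except $1/2$; and iii) show that, under the original assumptions, the savings in $T$ require both randomness and additive error. Deterministic estimators need $\Omega(DT)$ queries. Relative error $\varepsilon$ takes $\Theta(T\min\{D,1/\varepsilon\})$ queries, or $\Theta(T\min\{D,\varepsilon^{-2}\})$ without backward passes.

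## 1 Introduction

A flow matching policy generates an action by integrating a learned velocity field, so uncertainty about its weights reaches the action through every solver step. Saavedra-Ruiz et al. (2026) showed that treating these steps as independent, as BayesDiff does (Kou et al., 2024), drives the reported variance to zero as the grid is refined. Their method, CoMP, keeps the dependence. It pays $D$ backward passes per step in its EKF form and $2D+1$ evaluations per step in its UKF form. The authors list this cost as a limitation and leave real-time estimation open.

Randomized linear algebra gives a first improvement. The total variance is the squared Frobenius norm of a sensitivity matrix, and one product with that matrix is one pass through the solver. Hutch++ and Hutch# need $O(1/\varepsilon)$ products, which is optimal for a single matrix (Meyer et al., 2021; Woodruff et al., 2022; Chen et al., 2026). This amounts to $O(T/\varepsilon)$ queries. However, an estimator can also query individual steps, and single-matrix lower bounds do not say how much that helps.

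We show that, for additive error, it saves a factor of order $\sqrt T$ throughout the range $1/(D\sqrt T)\le\varepsilon\le1/\sqrt T$, and that no estimator saves more there. For relative error it saves only a constant factor.

**Table 1: Optimal order of the number of queries,** for fixed $L$ and sufficiently small $\varepsilon$.

| Error | Setting | Queries |
|---|---|---|
| additive | randomized | $\min\{\varepsilon^{-2},\sqrt T/\varepsilon,DT\}$ |
| additive | randomized, Jacobians Lipschitz in time | $\min\{1/\varepsilon,D^{1/3}\varepsilon^{-2/3},DT\}$ |
| additive | deterministic | $DT$ |
| relative | randomized | $T\min\{D,1/\varepsilon\}$ |
| relative | randomized, forward queries only | $T\min\{D,\varepsilon^{-2}\}$ |

The paper contributes:

1. An unbiased estimator that corrects one exact random pass with many cheap passes that skip steps (Theorem 1).
2. Matching bounds for additive error, in the worst case (Theorem 2) and for each individual posterior whose weight Jacobian is constant in time (Theorem 3).
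3. Tight bounds for deterministic estimators and for relative error, which identify regimes where CoMP's cost is unavoidable (Theorems 4 and 5).

## 2 Preliminaries

**The linearized sampler.** Let $D,T\ge2$, $\Delta t=1/T$ and $t_i=i\Delta t$. Along the trajectory of the pre-trained weights, let $J_i\in\mathbb R^{D\times D}$ be the state Jacobian of the velocity at step $i$. Let $G_i=J_i^\theta\Sigma_\theta^{1/2}\in\mathbb R^{D\times p}$ be the weight Jacobian times a square root of the posterior covariance. Define

$$X_0=0,\qquad X_{i+1}=(I+\Delta t\,J_i)X_i+\Delta t\,G_i,\qquad M=X_T.\tag{1}$$

CoMP-EKF returns $P_T=MM^\top$ (Saavedra-Ruiz et al., 2026, Proposition 2). Our target is its total variance,
$$U=\operatorname{tr}P_T=\|M\|_F^2.$$

**Assumptions.** The first two conditions are those of CoMP, read along the trajectory. They imply $U\le e^{2L}\sigma^2$.

- **(A1)** $\|J_i\|\le L$ in spectral norm.
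- **(A2)** $\|G_i\|_F\le\sigma$.
- **(A3)** $\|J_i-J_j\|\le2L|t_i-t_j|^\alpha$ for $i\neq j$, where $\alpha\in[0,1]$.

For $\alpha=0$, (A3) follows from (A1). We write $\lambda_1\ge\lambda_2\ge\cdots$ for the eigenvalues, padded with zeros, of
$$\Gamma=\Delta t\sum_iG_i^\top G_i.$$
By (A2), $\operatorname{tr}\Gamma\le\sigma^2$.

**Queries.** An estimator knows $L$, $\sigma$, $\alpha$ and every $G_i$. A *forward query* $(i,v)$ returns $J_iv$, and a *backward query* returns $J_i^\top v$. Queries may be adaptive and random, and arithmetic is free. An *exact pass* computes $Mz$ from (1) with $T$ forward queries. Reading every $J_i$ takes $DT$.

Let $Q_\alpha(\varepsilon)$ be the least query budget that guarantees $|\hat U-U|\le\varepsilon\sigma^2$ with probability at least $2/3$ on every instance satisfying (A1)–(A3), for every $p$.

**Scope of the lower bounds.** Every instance is realized by the field $u_\theta(x,t_i)=J_i(x-x_0)+G_i\theta$ with $\theta\sim\mathcal N(0,I)$. For this field, $U$ is the exact posterior variance of $x_T$, and one forward query simulates an evaluation at any state and weight. Our lower bounds therefore also cover CoMP-UKF and posterior ensembles.

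## 3 Anchored Moment Propagation

This section first makes a pass cheap by skipping steps, then removes the dominant part of the noise that skipping creates.

**Skipped passes.** Let $q=\min\{1,L^2/T\}$ and draw independent $\xi_i\sim\mathrm{Bernoulli}(q)$. Define $\hat M$ by (1) with $J_i$ replaced by $(\xi_i/q)J_i$. Then $\mathbb E\hat M=M$, and a product $\hat Mz$ costs at most $L^2$ queries in expectation, whatever $T$ is. For an independent copy $\hat M'$ and a standard Gaussian $z$, the inner product $\langle\hat M'z,\hat Mz\rangle$ is unbiased for $U$.

**The anchor.** This estimate has two sources of noise. The noise from $z$ is small once the leading eigenvectors of $\Gamma$ are handled exactly. The noise from the choice of steps can remain of order $\sigma^2$ in any dimension, for example when $J_i=\pm LI$. However, the dominant part of the second noise is common to all probes. It cancels when two probes run through the *same* sampled steps.

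Let $v_1,\dots,v_k$ be leading orthonormal eigenvectors of $\Gamma$ (all of them if $k>p$), and let $\Pi$ project onto their orthogonal complement. Put $B=\Pi M^\top M\Pi$, and let $\hat B_1,\dots,\hat B_r$ be independent copies of $\Pi\hat M'^\top\hat M\Pi$. With independent standard Gaussians $z_0,\dots,z_r$, set

$$\hat U=\underbrace{\sum_{j\le k}\|Mv_j\|^2}_{\text{leading directions}}+\underbrace{z_0^\top Bz_0}_{\text{anchor}}+\underbrace{\frac1r\sum_{s=1}^r\big(z_s^\top\hat B_sz_s-z_0^\top\hat B_sz_0\big)}_{\text{cheap corrections}}.\tag{2}$$

**Theorem 1 (Anchored estimator).** *Under (A1), for all integers $k\ge0$ and $r\ge1$, the estimator (2) is unbiased for $U$. It makes at most $(k+1)T+4rL^2$ forward queries in expectation, and*
$$\operatorname{Var}\hat U\le\frac{4e^{4L+2}}{r}\sum_{j>k}\lambda_j^2.$$
*See Appendix A.1 for the proof.*

For fixed $L$, one exact pass costs as much as order $T$ corrections, so we take $r=(k+1)T$. Under (A2), $\sum_{j>k}\lambda_j^2\le\sigma^4/(k+1)$. The error is then $O(\sigma^2/((k+1)\sqrt T))$ for the price of $O(k+1)$ exact passes.

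## 4 Evaluation Against Lower Bounds

We measure this estimator against all others through four questions.

- **Q1:** What is the optimal number of queries? (§4.1)
- **Q2:** Can an estimator tailored to one posterior do better? (§4.2)
- **Q3:** Can a deterministic recursion share the savings? (§4.3)
- **Q4:** Do the savings extend to relative error? (§4.4)

### 4.1 The optimal number of queries

**Theorem 2 (Additive error).** *Fix $L>0$ and $\alpha\in[0,1]$ with $\alpha\ne1/2$. For all $D,T\ge2$ and $0<\varepsilon\le\varepsilon_0$,*
$$Q_\alpha(\varepsilon)=\Theta\Big(\max_{n\in[1,T]}f(n,\varepsilon)\Big),\qquad f(n,\varepsilon)=\min\Big\{Dn,\ \frac{n^{1/2-\alpha}}{\varepsilon},\ \frac{n^{-2\alpha}}{\varepsilon^2}\Big\}.$$
*Here $\varepsilon_0$ and the implied constants depend only on $L$ and $\alpha$. The upper bound uses only forward queries, and the lower bound allows both kinds. In particular,*
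$$Q_0=\Theta\big(\min\{\varepsilon^{-2},\sqrt T/\varepsilon,DT\}\big),\qquad Q_1=\Theta\big(\min\{1/\varepsilon,D^{1/3}\varepsilon^{-2/3},DT\}\big).$$
*See Appendices A.2 and A.3 for the proof.*

*Proof sketch.* The upper bound for $\alpha>0$ applies anchoring to the differences between successively finer grids. The lower bound hides an independent $d\times d$ random orthogonal matrix in each of $n$ time intervals. The trace of each matrix keeps constant conditional variance until it has received order $d$ queries. Fewer than order $nd$ queries therefore leave an error of order $\sigma^2n^{-1/2-\alpha}/d$.

The exponent $1/2$ is a threshold. For $\alpha<1/2$, the optimal order is $\min\{\varepsilon^{-2/(1+2\alpha)},T^{1/2-\alpha}/\varepsilon,DT\}$. For $\alpha>1/2$, the whole solver costs $O(1/\varepsilon)$ queries, as a single matrix would.

### 4.2 Individual posteriors

The eigenvalue tail in Theorem 1 is necessary for each posterior with a constant weight Jacobian.

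**Theorem 3 (A lower bound for every spectrum).** *Let $G_i=G$ for all $i$, with $G$ arbitrary, and let $k$ be an integer with $1\le k\le D/96$. For every estimator making at most $kT$ queries, there are Jacobians satisfying (A1) for which*
$$|\hat U-U|\ge cL^2\Big(\frac1{kT}\sum_{j\ge24k}\lambda_j^2\Big)^{1/2}$$
*with probability at least $1/200$. The constant $c>0$ is absolute. See Appendix A.3 for the proof.*

For fixed $L$, this matches Theorem 1 up to constant factors in the error and the budget.

### 4.3 Deterministic estimators

Both CoMP variants are deterministic given the initial noise. Their cost has the optimal order within that class, which includes all deterministic low-rank recursions.

**Theorem 4 (Deterministic estimators).** *Every deterministic estimator making at most $\lfloor D/2\rfloor T/8$ queries errs by at least $L^2\sigma^2/128$ on some instance satisfying (A1) and (A2). See Appendix A.4 for the proof.*

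### 4.4 Relative error

Additive and relative error agree up to constants when $U$ is comparable to $\sigma^2$. When contributions from different steps nearly cancel, relative error is harder, even for slowly varying Jacobians.

**Theorem 5 (Relative error).** *Fix $L>0$ and $\alpha\in[0,1]$, and let $\varepsilon$ be below a small absolute constant. Achieving $|\hat U-U|\le\varepsilon U$ with probability at least $2/3$ under (A1)–(A3) takes $\Theta(T\min\{D,1/\varepsilon\})$ queries. With forward queries only, it takes $\Theta(T\min\{D,\varepsilon^{-2}\})$. See Appendix A.5 for the proof.*

Thus, among forward-only methods with a relative guarantee, Gaussian sampling of the linearized flow has optimal order for $\varepsilon\ge D^{-1/2}$. For smaller $\varepsilon$, the order $DT$ spent by CoMP-UKF is necessary.

## 5 Related Work

Moment propagation for generative samplers was introduced by Kou et al. (2024), extended beyond the last layer by Gupta et al. (2026), and made coherent by Saavedra-Ruiz et al. (2026). We take the target and the assumptions (A1)–(A2) from the last of these.

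The closest earlier results concern a single matrix. Random probes (Girard, 1987; Hutchinson, 1989), combined with deflation (Gambhir et al., 2017) or a two-sided sketch, need $O(1/\varepsilon)$ products (Meyer et al., 2021; Chen et al., 2026). Woodruff et al. (2022) prove a matching adaptive lower bound. They also treat a changing sequence of matrices when every trace is required. Halikias et al. (2026) show that order $\varepsilon^{-2}$ products are necessary without transposes. The dependence on $\varepsilon$ in Theorem 5 is therefore known, and its new content is the factor $T$. Liu et al. (2025) apply Hutch++ to the divergence of a flow, which is linear in the Jacobians.

Our proofs adapt several known ideas. Unbiased skipping appears in random product formulas (Campbell, 2019) and randomized differentiation (Oktay et al., 2021). The anchor is a control variate in the style of SVRG (Johnson and Zhang, 2013), and Wang et al. (2024) likewise control two sources of noise jointly. Telescoping over grids is multilevel Monte Carlo (Giles, 2008), used for traces by Frommer et al. (2022). The lower bounds use rotation invariance under adaptive queries (Braverman et al., 2020), the Gaussian comparison of Marcus and Pisier (1981), and a symmetrization in the spirit of Phillips et al. (2012).

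## 6 Limitations

The upper bounds concern the linearized variance and do not control linearization error. The query count omits arithmetic, including the eigenvectors of $\Gamma$. The constants grow at least exponentially in $L$, and we ran no experiments, so we claim no practical speedup at small step counts such as $T=10$. The theorems are stated for $\operatorname{tr}P_T$, not for the endpoint score that CoMP also uses. At $\alpha=1/2$, the lower bound of Theorem 2 holds, but we do not prove a matching upper bound.

## 7 Conclusion

Under CoMP's assumptions with fixed $L$, its total variance can be estimated to small additive error $\varepsilon\sigma^2$ with order $\min\{\varepsilon^{-2},\sqrt T/\varepsilon,DT\}$ queries, and this order is optimal. Requiring determinism or relative error restores the linear dependence on $T$.

## A Appendix

### A.1 The anchored estimator

This appendix proves Theorem 1. Lemma 1 treats anchoring for an arbitrary random matrix, and Lemma 2 bounds a skipped pass. Write $\|z\|_\Gamma=(z^\top\Gamma z)^{1/2}$. By Cauchy–Schwarz,
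$$\Delta t\sum_i\|G_iz\|\le\|z\|_\Gamma.\tag{3}$$

**Lemma 1 (Anchoring).** *Let $\hat B_1,\dots,\hat B_r$ be copies of a random square matrix $\hat B$ with mean $B$, and let $z_0,\dots,z_r$ be standard Gaussians, all independent. The anchored and plain averages*
$$z_0^\top Bz_0+\frac1r\sum_{s=1}^r(z_s^\top\hat B_sz_s-z_0^\top\hat B_sz_0),\qquad\frac1r\sum_{s=1}^rz_s^\top\hat B_sz_s$$
*both have mean $\operatorname{tr}B$. Their variances are at most $\frac4r\mathbb E\|\hat B\|_F^2$ and $\frac1r\mathbb E[(\operatorname{tr}\hat B)^2+2\|\hat B\|_F^2]$, respectively.*

*Proof.* For a fixed matrix $A$, the form $z^\top Az$ has mean $\operatorname{tr}A$ and variance at most $2\|A\|_F^2$. This gives the claims for the plain average.

Given $z_0$, the summands of the anchored average are independent with mean $\operatorname{tr}B-z_0^\top Bz_0$. The conditional mean of the whole expression is therefore $\operatorname{tr}B$ for every $z_0$. Its variance equals its expected conditional variance, which is at most
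$$\frac1r\mathbb E(z_1^\top\hat Bz_1-z_0^\top\hat Bz_0)^2=\frac2r\mathbb E\operatorname{Var}(z_1^\top\hat Bz_1\mid\hat B)\le\frac4r\mathbb E\|\hat B\|_F^2.\qquad\square$$

**Lemma 2 (A skipped pass).** *Under (A1), $\mathbb E\hat M=M$, and $\hat M=W\Gamma^{1/2}$ for a random matrix $W$ with $\mathbb E\|W\|^2\le e^{2L+1}$.*

*Proof.* Each $\xi_i$ is independent of the preceding iterate, so the means obey (1). Let $\kappa=\prod_i(1+\xi_iL\Delta t/q)$. Unrolling the recursion and using (3) gives $\|\hat Mz\|\le\kappa\|z\|_\Gamma$ for all $z$. Hence $W=\hat M(\Gamma^{1/2})^+$ satisfies $\hat M=W\Gamma^{1/2}$ and $\|W\|\le\kappa$.

If $q=1$, then $\kappa\le e^L$. Otherwise $q=L^2/T$, and
$$\mathbb E\kappa^2=(1+2L\Delta t+L^2\Delta t^2/q)^T\le e^{2L+1}.\qquad\square$$

*Proof of Theorem 1.* We have $U=\sum_{j\le k}\|Mv_j\|^2+\operatorname{tr}B$, and $\mathbb E\hat B=B$ by independence of the two copies. With $S=\Gamma^{1/2}\Pi=\Pi\Gamma^{1/2}$, Lemma 2 gives $\hat B=SW'^\top WS$. Hölder's inequality for Schatten norms yields
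$$\|\hat B\|_F^2\le\|W'\|^2\|W\|^2\operatorname{tr}S^4=\|W'\|^2\|W\|^2\sum_{j>k}\lambda_j^2.$$
Lemmas 1 and 2 now give the mean and the variance. The estimator uses at most $k+1$ exact passes and $4r$ skipped passes. $\square$

### A.2 The upper bound in Theorem 2

Here $C$ denotes constants depending only on $L$ and $\alpha$. It suffices to obtain root mean square error $C\varepsilon\sigma^2$ at the stated expected cost. Indeed, rescale $\varepsilon$ so that Chebyshev's inequality gives failure probability at most $1/6$, and stop at six times the expected cost.

**The case $\alpha=0$.** Reading everything costs $DT$. If $\varepsilon\le T^{-1/2}$, apply Theorem 1 with $k+1=\lceil1/(\varepsilon\sqrt T)\rceil$ and $r=(k+1)T$, at cost $C\sqrt T/\varepsilon$.

If $\varepsilon>T^{-1/2}$, use the plain average with $k=0$ and $r=\lceil\varepsilon^{-2}\rceil$. This suffices because $|\operatorname{tr}\hat B|$ and $\|\hat B\|_F$ are both at most $\|W\|\|W'\|\sigma^2$. In either case the cost is at most $C\min\{\varepsilon^{-2},\sqrt T/\varepsilon\}$.

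**Coarse grids for $\alpha>0$.** We may assume that $T$ is a power of two. Otherwise, prepend steps with Jacobian $J_0$ and $G_i=0$ until there are $T'<2T$ steps, with $T'$ a power of two, and multiply all $J_i,G_i$ by $T'/T$. This preserves $M$, and the assumptions hold with $4L$ and $2\sigma$. The maximum of $f$ grows by at most a factor of two.

For $n\in\{1,2,4,\dots,T\}$, put $h=1/n$ and let block $b$ contain the steps with $t_i\in[bh,(b+1)h)$. Let $S_b=\Delta t\sum_{i\in\text{block }b}G_i$. Define $M_n$ as the endpoint of
$$X_0=0,\qquad X_{b+1}=X_b+S_b+hJ_{bT/n}X_b.$$
Then $M_T=M$, and $M_1$ is known without queries.

**Proposition 1 (One level).** *For $n\le T/2$ and $\delta>0$, the difference $\|M_{2n}\|_F^2-\|M_n\|_F^2$ can be estimated with root mean square error $C\delta\sigma^2$ using $Cf(n,\delta)$ forward queries in expectation.*

*Proof.* Within block $b$, write $J$ and $J^+$ for the Jacobians at times $bh$ and $(b+\frac12)h$. Let $S_b^-$ be the part of $S_b$ from the first half of the block. The two steps of the grid $2n$ in this block compose to $Y\mapsto Y+S_b+hF_b(Y)$, where
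$$F_b(Y)=\tfrac12(J+J^+)Y+\tfrac h4J^+JY+\tfrac12J^+S_b^-.$$
By (A1)–(A3) and $h\le h^\alpha$,
$$\|F_b(Y)-JY\|_F\le Ch^\alpha(\|Y\|_F+\sigma).\tag{4}$$

*Coupled skipping.* Draw independent $\xi_b\sim\mathrm{Bernoulli}(h)$ and run, from zero,
$$\hat X_{b+1}=\hat X_b+S_b+\xi_bJ\hat X_b,\qquad\hat Y_{b+1}=\hat Y_b+S_b+\xi_bF_b(\hat Y_b).$$
The updates are affine, so the endpoints $\hat X,\hat Y$ have means $M_n,M_{2n}$. Applying both to a vector costs at most $3\nu$ queries, where $\nu=\sum_b\xi_b$. We have $\mathbb E\nu=1$ and $\mathbb Ex^\nu\le e^{x-1}$ for $x\ge1$.

Let $a=1+L+L^2$. For every $z$,
$$\|\hat Y_{b+1}z\|\le a^{\xi_b}\Big(\|\hat Y_bz\|+\Delta t\sum_{i\in\text{block }b}\|G_iz\|\Big),$$
and the same holds for $\hat X$. By (3), both $\|\hat X_bz\|$ and $\|\hat Y_bz\|$ are at most $a^\nu\|z\|_\Gamma$. Hence all iterates have Frobenius norm at most $a^\nu\sigma$, and
$$\|\hat X\Pi\|,\ \|\hat Y\Pi\|\le a^\nu\sigma/\sqrt{k+1}.$$
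For $Z_b=\hat Y_b-\hat X_b$, inequality (4) gives $\|Z_{b+1}\|_F\le a^{\xi_b}\|Z_b\|_F+C\xi_bh^\alpha a^\nu\sigma$. The endpoint $Z$ therefore satisfies $\|Z\|_F\le C\nu a^{2\nu}h^\alpha\sigma$.

With primes denoting an independent copy, set
$$\hat B=\hat Y'^\top\hat Y-\hat X'^\top\hat X=Z'^\top\hat Y+\hat X'^\top Z.$$
Its mean is $B=M_{2n}^\top M_{2n}-M_n^\top M_n$, whose trace is the target. The bounds above give
$$\mathbb E(\operatorname{tr}\hat B)^2\le Ch^{2\alpha}\sigma^4,\qquad\mathbb E\|\Pi\hat B\Pi\|_F^2\le\frac{Ch^{2\alpha}\sigma^4}{k+1}\quad(k\ge0).$$

*Choice of estimator.* There are three cases.

- If $h^\alpha/\delta\le1$, output zero without queries.
- If $1<h^\alpha/\delta<\sqrt n$, use the plain average with $r=\lceil h^{2\alpha}/\delta^2\rceil$.
- If $h^\alpha/\delta\ge\sqrt n$, take $k+1=\lceil h^\alpha/(\delta\sqrt n)\rceil$. Compute $\sum_{j\le k}v_j^\top Bv_j$ exactly, and add the anchored average for $\Pi\hat B\Pi$ with $r=(k+1)n$. An exact quadratic form costs $3n$ queries, so the total is $C(k+1)n$.

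By Lemma 1 and the moment bounds, each case has error $C\delta\sigma^2$. Each costs at most $C\min\{n^{1/2-\alpha}/\delta,n^{-2\alpha}/\delta^2\}$. Alternatively, reading the $2n$ relevant Jacobians costs $2Dn$. $\square$

**Summing the levels.** Let $n_*$ maximize $f(\cdot,\varepsilon)$ on $[1,T]$, and put $\rho_n=\max\{n/n_*,n_*/n\}$. As a function of $\log n$, $\log f$ is concave with slopes in $\{1,\frac12-\alpha,-2\alpha\}$. All of these have absolute value at least $\beta=\min\{|\frac12-\alpha|,2\alpha\}>0$. Hence $f(n,\varepsilon)\le\rho_n^{-\beta}f(n_*,\varepsilon)$.

Apply Proposition 1 with $\delta_n=\varepsilon\rho_n^{-\beta/4}$, for which $f(n,\delta_n)\le\rho_n^{-\beta/2}f(n_*,\varepsilon)$. Add the resulting estimates to $\|M_1\|_F^2$. The errors and costs are bounded by geometric series, with sums $C\varepsilon\sigma^2$ and $Cf(n_*,\varepsilon)$. $\square$

### A.3 Randomized lower bounds

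This appendix proves Theorem 3 and the lower bound in Theorem 2. Lemma 3 shows that a lightly queried orthogonal matrix hides its trace. Proposition 2 places many such matrices in a flow.

**Lemma 3 (Hidden traces).** *Let $O_l$ be finitely many independent Haar orthogonal $d\times d$ matrices, accessed by adaptive forward and backward products. Call $l$ light if $O_l$ receives at most $d/4$ queries. Fix coefficients $\beta_l$, and put $v^2=\frac12\sum_{l\text{ light}}\beta_l^2$. Conditionally on the transcript, any estimate of $\sum_l\beta_l\operatorname{tr}O_l$ errs by at least $v/2$ with probability at least $1/96$.*

*Proof.* Include the estimator's random seed in the transcript.

*The conditional law.* Each $O_l$ is known on a subspace $E_l$ whose dimension is at most its number of queries. The remaining isometries $E_l^\perp\to(O_lE_l)^\perp$ are conditionally independent and uniform. This follows by induction. A forward query reveals the image of at most one new direction of one matrix, and invariance under orthogonal maps fixing that direction leaves the rest uniform. A backward query does the same for $O_l^\top$.

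Fix $l$, let $m=d-\dim E_l$, and let the columns of $V_1,V_2$ be orthonormal bases of the two complements. The unknown part of the trace is $X=\operatorname{tr}(O'A)$, where $O'$ is Haar of size $m$ and $A=V_1^\top V_2$. If $m=0$, then $X=0$. Otherwise $X$ is symmetric with $\mathbb EX^2=\|A\|_F^2/m$. Since $\operatorname{tr}[(I-V_1V_1^\top)(I-V_2V_2^\top)]\ge0$, we have $\|A\|_F^2\ge2m-d$. For light $l$, this gives $\mathbb EX^2\ge1/2$.

*The fourth moment.* Write a standard Gaussian $m\times m$ matrix in polar form as $O'S$. Then $S$ is independent of $O'$, and $\mathbb ES=sI$ for some $s>0$. We have $\mathbb E\operatorname{tr}S^2=m^2$ and $\mathbb E\operatorname{tr}S^4=m^2(2m+1)\le3m^3$. Hölder's inequality gives $m^2\le(ms)^{2/3}(3m^3)^{1/3}$, so $s^2\ge m/3$. By Jensen's inequality,
$$s^4\,\mathbb EX^4\le\mathbb E(\operatorname{tr}O'SA)^4=3\|A\|_F^4.$$
Thus $\mathbb EX^4\le27(\mathbb EX^2)^2$.

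*Recombining.* The sum $Z=\sum_l\beta_lX_l$ has independent symmetric terms, so $\mathbb EZ^4\le27(\mathbb EZ^2)^2$ and $\mathbb EZ^2\ge v^2$. The Paley–Zygmund inequality gives $\Pr(|Z|\ge v/2)\ge(3/4)^2/27=1/48$. Each tail has probability at least $1/96$, and any estimate is at distance at least $v/2$ from one of the tails. $\square$

**Triangular flows.** Put $D'=\lfloor D/2\rfloor$. In all remaining instances, $J_i$ maps the first $D'$ coordinates into the next $D'$ by a matrix $K_i$, and vanishes on the other coordinates. Then $J_iJ_j=0$.

For $G_i=G$, equation (1) gives $M=(I+\sum_iw_iJ_i)G$, where $w_i=i/T^2$ and $\bar w=\sum_iw_i\ge1/4$. Choose coordinates with $GG^\top=\operatorname{diag}(\lambda_1,\dots,\lambda_D)$, and let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_{D'})$. The cross term in $\|M\|_F^2$ vanishes, leaving
$$U=\operatorname{tr}\Gamma+\Big\|\sum_iw_iK_i\Lambda^{1/2}\Big\|_F^2.\tag{5}$$

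**Proposition 2 (The hard flow).** *Let $G_i=G$ and $\alpha\in[0,1]$. Take integers $1\le n\le\lfloor T/2\rfloor$ and $1\le d\le D'$, and set*
$$\tau^2=n^{-1-2\alpha}\sum_{b=1}^{\lfloor D'/d\rfloor}\lambda_{bd}^2.$$
*For every estimator with at most $nd/8$ queries, there are Jacobians satisfying (A1) and (A3) on which it errs by at least $c_0L^2\tau$ with probability greater than $1/200$. The constant $c_0>0$ is absolute.*

*Proof. Groups of steps.* Among the last $\lfloor T/2\rfloor$ steps, take $n$ disjoint groups of $s=\lfloor\lfloor T/2\rfloor/n\rfloor$ consecutive steps. Then $T/(6n)\le s\le T/n$, and $w_i\in[1/(2T),1/T]$ on these steps.

For $i$ in a group, let $\ell_i\in[1,s]$ be its distance to the nearest integer outside that group, and put $a_i=(\ell_i/T)^\alpha$. Put $a_i=0$ outside the groups. Over one group, $\sum\ell_i^\alpha\ge s^{\alpha-1}\sum\ell_i\ge s^{1+\alpha}/4$. The weight $W_g=\sum_{i\in g}w_ia_i$ of group $g$ therefore satisfies
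$$n^{-1-\alpha}/288\le W_g\le n^{-1-\alpha}.$$

*Blocks of coordinates.* Take $\lfloor D'/d\rfloor$ consecutive blocks of $d$ coordinates, starting at the first. Let $\Xi$ be diagonal, with entry $(\lambda_{bd}/\lambda_j)^{1/2}\le1$ at coordinate $j$ of block $b$. Set the entry to zero if $\lambda_j=0$ or $j$ lies in no block.

For each group, let $O_g$ be block diagonal with independent Haar blocks $O_{g,b}$, padded with zeros. For a constant $\eta\in(0,1)$ chosen below, define
$$K_i=\tfrac L2\big(I+\eta a_iO_{g(i)}\big)\Xi,$$
where $g(i)$ is the group of step $i$, and the second term is absent outside the groups.

Clearly (A1) holds. Within a group, $|a_i-a_j|\le|t_i-t_j|^\alpha$. For any other pair $i\ne j$, both $a_i$ and $a_j$ are at most $|t_i-t_j|^\alpha$. Hence (A3) holds.

*Expanding the variance.* By (5) and $\|O_{g,b}\|_F^2=d$, there is a deterministic $U_0$ such that
$$U=U_0+\tfrac{L^2}4(2\eta\bar wY+\eta^2R),$$
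where
$$Y=\sum_{g,b}\lambda_{bd}W_g\operatorname{tr}O_{g,b},\qquad R=2\sum_b\sum_{g<g'}\lambda_{bd}W_gW_{g'}\operatorname{tr}(O_{g,b}^\top O_{g',b}).$$
The traces in $R$ have mean zero and variance one. Flipping the sign of one matrix shows that any two of them are uncorrelated. Thus $\mathbb ER^2\le2n^{-1-2\alpha}\tau^2\le2\tau^2$, and $\Pr(|R|>20\tau)\le1/200$.

*The remaining uncertainty.* A query in group $g$ can be answered from one product with each $O_{g,b}$. At least $n/2$ groups receive at most $d/4$ queries. Lemma 3 therefore applies to $Y$ with $v\ge\tau/576$.

Define $\hat Y$ by $\hat U=U_0+\frac{L^2}{2}\eta\bar w\hat Y$, and put $c_1=1/1152$ and $\eta=c_1/80$. With probability at least $1/96-1/200>1/200$, both $|Y-\hat Y|\ge c_1\tau$ and $|R|\le20\tau$. On that event,
$$|U-\hat U|\ge\tfrac{L^2}4\big(\eta c_1\tau/2-20\eta^2\tau\big)=L^2\eta c_1\tau/16.$$
Averaging over the Haar matrices yields a fixed instance with the same property. $\square$

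*Proof of Theorem 3.* Take $\alpha=0$, $n=\lfloor T/2\rfloor$ and $d=24k$, so that $8kT\le nd\le12kT$. Since the eigenvalues are nonincreasing and $d\le D/4$,
$$\sum_{b=1}^{\lfloor D'/d\rfloor}\lambda_{bd}^2\ge\frac1d\sum_{j=d}^{D'}\lambda_j^2\ge\frac1{3d}\sum_{j=d}^D\lambda_j^2.$$
Also $\lambda_j=0$ for $j>D$. Hence $\tau^2\ge(36kT)^{-1}\sum_{j\ge24k}\lambda_j^2$, and Proposition 2 applies. $\square$

*Proof of the lower bound in Theorem 2.* Put $\varepsilon'=\max\{1,2/(c_0L^2)\}\varepsilon$, and choose $\varepsilon_0$ so that $\varepsilon'\le1$. Let $n_0=(\varepsilon')^{-2/(1+2\alpha)}\ge1$. For $n\ge n_0$, we have $f(n,\varepsilon')\le n_0=f(n_0,\varepsilon')$. So $f(\cdot,\varepsilon')$ has a maximizer $n_*\le n_0$ in $[1,T]$.

Set $d_*=\min\{D,n_*^{-1/2-\alpha}/\varepsilon'\}\ge1$, and round to
$$n=\max\{1,\lfloor n_*/2\rfloor\},\qquad d=\max\{1,\lfloor d_*/2\rfloor\}.$$
These integers are allowed in Proposition 2, and $nd\ge n_*d_*/16\ge f(n_*,\varepsilon')/16$.

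Choose $G$ with $\lambda_1=\dots=\lambda_d=\sigma^2/d$ and all other eigenvalues zero. Then (A2) holds, and $c_0L^2\tau\ge c_0L^2\varepsilon'\sigma^2>\varepsilon\sigma^2$. By Hoeffding's inequality, the median of 97 runs of a valid estimator fails with probability at most $e^{-97/18}<1/200$. Proposition 2 forces $97Q_\alpha(\varepsilon)>nd/8$. Replacing $\varepsilon'$ by $\varepsilon$ changes $f$ by at most a constant factor. $\square$

### A.4 The deterministic lower bound

*Proof of Theorem 4.* Use a triangular flow with $G_i=G$, where $G$ is $\sigma/\sqrt{D'}$ times the inclusion of the first $D'$ coordinates. Answer every query with zero. These answers are consistent with $K_i=0$, for which $U=\sigma^2$.

Each query at step $i$ applies $K_i$ or $K_i^\top$ to one vector in $\mathbb R^{D'}$. Let $\Pi_i$ project onto the orthogonal complement of those vectors. The answers are also consistent with $K_i=L\Pi_i$.

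Since $w_i\le1/T$ and there are at most $D'T/8$ queries,
$$\operatorname{tr}\sum_iw_i\Pi_i\ge D'/4-D'/8=D'/8.$$
By (5) and $\|A\|_F^2\ge(\operatorname{tr}A)^2/D'$, the second instance has $U\ge\sigma^2+L^2\sigma^2/64$. The estimator returns the same value on both instances. $\square$

### A.5 Relative error

This appendix proves Theorem 5. Proposition 3 splits one matrix into random shares, one per step, so that an estimator cannot tell which step holds it.

**Proposition 3 (Every step must be paid for).** *Suppose an estimator with $N$ queries meets the guarantee of Theorem 5. For any distribution of $A\in\mathbb R^{D'\times D'}$, one can then estimate $\|A\|_F^2$ to relative error $\varepsilon$, with failure probability at most $1/100$, using at most $CN/T$ products with $A$ or $A^\top$. Here $C$ is absolute. If the first estimator is forward-only, so is the second.*

*Proof.* Let $\delta=1/400$. Taking medians gives an estimator with failure probability at most $\delta$ and a budget $N'=O(N)$, which we enforce on every input.

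Take $G$ as in Appendix A.4, and let $G_i=\frac{T-1-2i}{T}G$. These matrices satisfy (A2) and sum to zero. For a triangular flow, (1) gives $M=\sum_{i=1}^{m}\tilde w_iJ_iG$, where $m=T-1$ and $\tilde w_i=i(T-i)/T^3>0$.

Draw $m$ matrices with independent $\mathcal N(0,\rho^2)$ entries, and subtract their average to obtain $R_1,\dots,R_m$. Independently draw $i_*$ uniformly from $\{1,\dots,m\}$. Set
$$Z_i=R_i+\mathbf 1[i=i_*]A,\qquad K_i=\gamma Z_i/\tilde w_i,\qquad K_0=0.$$
Then $U=\gamma^2\sigma^2\|A\|_F^2/D'$. We can simulate this instance, using a product with $A$ or $A^\top$ only when step $i_*$ is queried.

Compare $Z$ with $Z_i^0=R_i+A/m$, which is independent of $i_*$. Given $(A,i_*)$, the two differ by a fixed shift within the subspace of tuples summing to zero. On that subspace, $R$ is an isotropic Gaussian of variance $\rho^2$. For large $\rho$, the laws of $(i_*,Z)$ and $(i_*,Z^0)$ are therefore within total variation distance $\delta$.

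Fix such a $\rho$. Then choose $\gamma>0$ so small that all $\|K_i\|\le L/T$ with probability at least $1-\delta$. This event implies (A1) and (A3).

Under $Z^0$, step $i_*$ receives at most $N'/m$ queries in expectation. Under $Z$, it therefore receives more than $N'/(m\delta)$ queries with probability at most $2\delta$. Abort the simulation before that happens. The total failure probability is at most $4\delta=1/100$. $\square$

*Proof of Theorem 5. Upper bounds.* A product with $M$ costs $T$ forward queries, and a product with $M^\top$ costs $T$ backward queries. Hutch# uses $r$ products of each kind and is unbiased for $\|M\|_F^2$, with variance at most $4\|M\|_F^4/r^2$ (Chen et al., 2026, Theorem 1.1). The average of $\|Mz\|^2$ over $r$ Gaussian probes is unbiased with variance at most $2\|M\|_F^4/r$. Chebyshev's inequality gives the costs $O(T/\varepsilon)$ and $O(T/\varepsilon^2)$. Reading everything costs $DT$.

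*Lower bound with both kinds of query.* Let $d=\min\{D',\lfloor1/(7\varepsilon)\rfloor\}$, and let $A=I_d+O$ with $O$ Haar, padded with zeros. Then $\|A\|_F^2=2d+2\operatorname{tr}O\le4d$. By Lemma 3, at most $d/4$ products leave an error of at least $1/\sqrt2>4d\varepsilon$ with probability at least $1/96>1/100$. Proposition 3 gives $N=\Omega(Td)$.

*Lower bound with forward queries.* Let $A=e_1a^\top$ with $a\sim\mathcal N(0,I_d)$, padded with zeros. After at most $d/2$ forward products, $\|A\|_F^2$ is conditionally a known number plus a $\chi^2_\ell$ variable with $\ell\ge d/2$.

There is an absolute $c_2>0$ such that $\sup_x\Pr(|\chi^2_\ell-x|\le c_2\sqrt\ell)\le1/2$ for all $\ell\ge1$. This follows from the central limit theorem for large $\ell$, and from continuity of the distribution for the finitely many others. Also, $\|a\|^2\le4d$ with probability at least $3/4$.

Take $d=\min\{D',\lfloor c_2^2/(32\varepsilon^2)\rfloor\}$, so that $4d\varepsilon\le c_2\sqrt{d/2}$. Every estimator using at most $d/2$ forward products then fails with probability at least $1/4$. Proposition 3 again gives $N=\Omega(Td)$. $\square$
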